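# COUNTING THE CLASSES OF A PLANTED PARTITION IN RANDOM GRAPHS WITH GENERAL DEGREE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Coja-Oghlan and Lanka approximately recovers a planted partition, and with it the number $k$ of classes, from a sparse random graph with given expected degrees. The matrix of edge densities need not have full rank. We determine how large $k$ can be before it ceases to be visible in the graph. We assume that classes are assigned at random, that the row sums and nonzero eigenvalues of the normalized matrix are bounded away from zero, and that its rows and class sizes obey a separation condition. We also assume that the expected degrees have no lower tail and that their average exceeds a constant independent of $k$.

If the largest expected degree is of smaller order than the maximum degree $\Delta$, there is a sharp threshold at $k=\Delta/2$. Below it, a polynomial time algorithm finds $k$ from the graph alone. Above it, there are rank-two models with equally likely classes and different $k$ whose graphs have total variation distance $o(1)$. For bounded expected degrees the threshold is $\ln n/(2\ln\ln n)$. For heavier tails we determine, up to logarithmic factors, how similar the classes may be if they are still to be counted.

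**Key words.** random graphs, planted partitions, number of communities, lower bounds, moment methods

**AMS subject classification.** 05C80

## 1. Introduction.

A clustering algorithm that receives nothing but a graph has to decide how many clusters there are. The usual spectral answer is to count the outlying eigenvalues of a matrix representing the graph. In a planted partition model this count is at best the *rank* of the matrix $\Phi$ of edge densities, which can be much smaller than the number $k$ of classes.

The theorem of Coja-Oghlan and Lanka [6] covers this situation. It requires only that the rows of $\Phi$ be *pairwise* linearly independent. Given just the graph, their algorithm returns $k$ sets that approximate the planted classes, provided that the average degree exceeds a constant $D$ and the number of vertices exceeds a constant $n_0$. Both constants depend on $\Phi$, and hence on $k$.

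We ask how far this dependence can be reduced. Some of it is unavoidable for classifying vertices, because a vertex with few neighbors carries too little information to tell two similar rows apart. That argument does not apply to finding $k$, where the evidence of all vertices can be pooled. We show that, for well-conditioned matrices and light-tailed weights, a degree independent of $k$ suffices for counting. The price is paid in $n_0$: with bounded weights, $k^{(2+o(1))k}$ vertices are needed in the worst case, and this many suffice.

**1.1. The random graph model and the main results.** Let $V=\{1,\dots,n\}$ carry positive weights $w_u$, with sum $W=\bar wn$ and maximum $w_{\max}$. A *model* $(\Phi,\alpha)$ consists of a symmetric $k\times k$ matrix $\Phi=(\phi_{ij})$ with entries in $[0,1]$ and a positive probability vector $\alpha$. Each vertex $u$ independently draws its class $\psi(u)$ from $\alpha$. Each edge $\{u,v\}$ is then present independently with probability

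$$p_{uv}=\phi_{\psi(u)\psi(v)}\,\frac{w_uw_v}{W}.$$

Loops are allowed and add one to the degree. We call the result $G_n(\Phi,w,\alpha)$. Given $\psi$, it is the random graph of [6].

Both the model and the weights may depend on $n$, and "w.h.p." means with probability $1-o(1)$. Unless stated otherwise, we assume the following counterparts of conditions C0, C3, and C4 of [6], with constants $\varepsilon>0$ and $D\ge1$.

W1. $w_{\max}^2\le W$.

W2. $w_u\ge\varepsilon\bar w$ for all $u$.

W3. $\bar w\ge D$.

Let $r_i=\sum_j\phi_{ij}\alpha_j$. The *distance* between two classes is

$$\operatorname{dist}(i,j)=\Big(\sum_l\alpha_l\,(\phi_{il}/r_i-\phi_{jl}/r_j)^2\Big)^{1/2}.$$

Pairwise linear independence of the rows says that distinct classes have positive distance. We call a model

- *$\rho$-conditioned* if all $r_i\ge\rho$ and every *nonzero* eigenvalue of $(\phi_{ij}\alpha_j)_{i,j}$ has absolute value at least $\rho$;
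- *$\gamma$-spread* if $\alpha_i\prod_{j\ne i}\operatorname{dist}(i,j)^2\ge\gamma^k$ for every $i$.

The first condition bounds the rank by $\rho^{-2}$ but does not bound $k$. The second asks that the distances from each class be bounded below in geometric mean, and that no class be more than exponentially small in $k$. Every fixed model with pairwise independent rows satisfies both for some $\rho,\gamma>0$.

The threshold depends on the weights through

$$s_m=\sum_{u\in V}\frac{w_u^m}{m!},\qquad \Delta=\max\{m:s_m\ge1\}.$$

We call $w$ *light-tailed* if $w_{\max}=o(\Delta)$. In the setting of Theorem 2(2) below, the maximum degree of the graph is $(1+o(1))\Delta$ w.h.p. Examples of light-tailed weights are:

- bounded weights, for which $\Delta\sim\ln n/\ln\ln n$;
- any weights with $w_{\max}=o(\ln n/\ln\ln n)$;
- equal weights $\bar w=o(\ln n)$, for which $\Delta\sim\ln n/\ln(\ln n/\bar w)$.

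For $k\ge2$, the *Chebyshev model* $\mathcal C_k$ is given by

$$\alpha_i=\frac1k,\qquad \phi_{ij}=\frac{1+x_ix_j}{2},\qquad x_i=\cos\frac{(2i-1)\pi}{2k}.$$

**THEOREM 1.** *Let $w$ be light-tailed and fix $\eta>0$.*

1. *Every $\mathcal C_k$ has rank two and is $\frac14$-conditioned and $\frac18$-spread. If $k,k'\ge(\frac12+\eta)\Delta$, then the random graphs generated by $\mathcal C_k$ and $\mathcal C_{k'}$ have total variation distance $o(1)$.*
2. *For every model of rank $r$ there is a model with at most $(2\Delta)^r$ classes such that the two random graphs have total variation distance $o(1)$.*

Thus no algorithm can find $k$ beyond $\Delta/2$, even if it knows the weights and has unlimited time. The constant $\frac12$ is exact.

**THEOREM 2.** *There is a randomized polynomial time algorithm $\mathcal A$, whose only input is the graph, with the following properties.*

1. *For all weights with $\bar w\ge1$ and $w_{\max}\le n^{0.01}$, every $\Phi$, and every fixed assignment $\psi$ to $k$ classes, $\mathcal A$ outputs a number $\hat k\le k$ w.h.p.*
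2. *For all $\varepsilon,\rho>0$ there is $D=D(\varepsilon,\rho)$ such that the following holds for all fixed $\gamma>0$ and $0<\eta<\frac12$. Let $w$ be light-tailed and satisfy W1–W3. Let the model be $\rho$-conditioned and $\gamma$-spread, with $k\le\Delta$. Then w.h.p.*
$$\hat k\ge\min\{k,\lfloor(\tfrac12-\eta)\Delta\rfloor\}.$$
*In particular, $\hat k=k$ w.h.p. whenever $k\le(\frac12-\eta)\Delta$.*

Since $D$ depends on neither $k$ nor $\gamma$, the algorithm counts classes whose rows are arbitrarily close, at one and the same average degree.

The two theorems also tell us when a graph without discrete classes passes for a planted partition. Let each vertex draw a type $x_u\in[-1,1]$ from a distribution $\mu$, and join $u$ and $v$ with probability $\frac12(1+x_ux_v)w_uw_v/W$. This is a mixed membership model [3] with two communities. We denote the graph by $G_n(\mu,w)$.

**COROLLARY 3.** *Let $\mu$ be symmetric, with a density bounded away from zero on $[-1,1]$. Let $w$ be light-tailed and satisfy W1–W3 with $D=D(\varepsilon,\mu)$ large. Fix $0<\eta<\frac14$. Then $G_n(\mu,w)$ has total variation distance $o(1)$ from a planted partition graph with $\lceil(\frac12+\eta)\Delta\rceil$ classes. It has distance $1-o(1)$ from every planted partition graph as in Theorem 2(1) with at most $(\frac12-\eta)\Delta$ classes.*

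For weights that need not be light-tailed, we measure difficulty by the smallest distance. Call a model *$(\delta,\theta)$-separated* if all $\alpha_i\ge\delta$ and all distances between distinct classes are at least $\theta$. Let $\nu(t)$ be the number of vertices of weight at least $t$.

**THEOREM 4.** *Let $\theta\le1/(50\ln n)$ and $\delta\le1/(20\ln^2n)$. Assume W1–W3 with $D=D(\varepsilon,\rho)$.*

1. *If $\delta\,\nu\big(1/(50\theta^2\ln n)\big)=o(1/\ln^2n)$, then there are two $\frac14$-conditioned, $(\delta,\theta)$-separated models of rank two, with different numbers of classes, whose graphs have total variation distance $o(1)$.*
2. *If $\delta\,\nu(\theta^{-2}\ln^3n)\ge\ln^2n$, then a polynomial time algorithm $\mathcal B$, given only the graph, outputs $k$ w.h.p. for every $\rho$-conditioned, $(\delta,\theta)$-separated model.*
3. *There is $C=C(\varepsilon,\rho)$ such that $\mathcal A$ does the same if $\delta,\theta\ge n^{-o(1)}$, $w_{\max}\le n^{0.01}$, and $\nu\big(C/(\theta^2\ln n)\big)\ge n^{2/3}$.*

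Two cases illustrate Theorem 4. For equal weights and $\delta,\theta\ge n^{-o(1)}$, parts 1 and 3 show that the critical degree has order exactly $1/(\theta^2\ln n)$. For the power law $w_u=D\,(n/u)^{1/(\beta-1)}$ with $\beta>3$, take $\delta=\theta=n^{-a}$. Then counting is possible for $a<1/(2\beta-1)$ and impossible in general for $a>1/(2\beta-1)$.

We have not optimized $D$, and we do not claim that the algorithms work down to the Kesten–Stigum threshold. The logarithmic gap between parts 1 and 2 of Theorem 4 remains open.

**1.2. Related work.** For bounded degrees, Stephan and Zhu [15] proved that the Bethe Hessian counts the eigenvalues of the model above the Kesten–Stigum threshold; see also Dong and McKenzie [7]. The number of such eigenvalues is at most the rank, so it is at most two for every $\mathcal C_k$. The algorithms of [6] and of Abbe and Sandon [2] allow rank-deficient matrices. They work by classifying vertices, and need a degree that is large in terms of the whole matrix.

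The closest algorithmic work is by Abbe, Li, and Sly [1]. At constant degree they consistently estimate the part of a fixed graphon that lies above the Kesten–Stigum threshold, using weighted star counts to estimate moments of eigenfunctions. We take the use of stars from them. Our model varies with $n$, and we need stars of almost the maximum size and exponentially small errors. We obtain these by estimating only a rank, so the eigenfunctions never have to be learned.

The closest lower bound we know is by Jin, Ke, Luo, and Wang [10]. They show that additional classes are undetectable when the additional eigenvalues they create are too small. In our rank-two examples the additional classes create no new eigenvalue, and the existing ones can be arbitrarily far above the noise.

Several of our tools come from mixture models with independent samples:

- A mixture of $k$ binomial or multinomial distributions needs $2k-1$ trials per sample to be identifiable [17, 14], and its order is the rank of a moment matrix [11].
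- Moment matching by Gauss quadrature gives lower bounds [19], and approximations of Gaussian mixtures with few components [13].
- The scale $1/\sqrt{t\ln N}$ appears for $N$ binomial samples with $t$ trials each [18].
- Finite differences and Fourier matrices with separated nodes are standard in super-resolution [8, 12].

Our preprocessing is a cut decomposition [9, 5], computed with the algorithm of Alon and Naor [4].

To our knowledge, the new contributions are

- a sharp threshold, in terms of the degree distribution, for the number of classes that can be counted at bounded rank;
- an algorithm that attains it from the graph alone, at a degree independent of $k$; and
- the equivalence in total variation of sparse mixed membership graphs and planted partitions, with the asymptotically optimal number of classes.

**1.3. Organization of the paper.** Section 2 collects preliminaries. Section 3 describes the algorithms and proves Theorem 2 and parts 2 and 3 of Theorem 4. Section 4 proves the lower bounds and Corollary 3.

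## 2. Preliminaries and notation.

We write $\|M\|$ for the operator norm of a matrix and $\sigma_j(M)$ for its $j$th largest singular value. We let $\|M\|_\square=\max x^tMy$, where $x,y$ range over vectors with entries $\pm1$. The imaginary unit is $\mathrm i$. We use the inequalities of Chernoff, Hoeffding, and Bernstein in their standard forms.

**FACT 5.** *Let $w$ be light-tailed. Then $(1-o(1))\ln n/\ln\ln n\le\Delta=o(\ln n)$. For fixed $0<\eta<1$ and $C>1$, and large $n$,*

$$s_m\ge C^{\Delta}\quad\text{if } m=(1-\eta)\Delta+O(1),\qquad\text{and}\qquad\sum_{j\ge(1+\eta)\Delta}C^js_j=o(1).$$

*Proof.* By convexity and W3, $n/m!\le s_m\le n(ew_{\max}/m)^m$. This gives the bounds on $\Delta$. Moreover, $s_{j+1}/s_j\le w_{\max}/(j+1)$, which is $o(1)$ uniformly for $j\ge(1-\eta)\Delta/2$. The other claims follow from $s_\Delta\ge1>s_{\Delta+1}$. ∎

For functions on $\{1,\dots,k\}$ let $\langle f,g\rangle_\alpha=\sum_i\alpha_if(i)g(i)$, with norm $\|\cdot\|_\alpha$. The operator $(Tf)(i)=\sum_j\phi_{ij}\alpha_jf(j)$ is self-adjoint for this inner product. Its range $\mathcal F$ is the row space of $\Phi$.

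**FACT 6.** *In a $\rho$-conditioned model, $\dim\mathcal F\le\rho^{-2}$ and all distances are at most $1/\rho$. Every $f\in\mathcal F$ equals $Tf'$ for some $f'\in\mathcal F$ with $\|f'\|_\alpha\le\|f\|_\alpha/\rho$, and $\|f\|_\infty\le\|f\|_\alpha/\rho$.*

*Proof.* The squared eigenvalues of $T$ sum to $\sum\alpha_i\alpha_j\phi_{ij}^2\le1$. Next, $0\le\phi_{il}/r_i\le1/\rho$. Finally, the inverse of $T$ on $\mathcal F$ has norm at most $1/\rho$, and $\|Tf'\|_\infty\le\|f'\|_\alpha$ by Cauchy–Schwarz. ∎

A symmetric distribution on $[-1,1]$ with atoms $x_i$, masses $\alpha_i$, and second moment $\sigma^2>0$ defines a model with $\phi_{ij}=(1+x_ix_j)/2$. This model has rank two, and

$$r_i=\tfrac12,\qquad\text{the nonzero eigenvalues are }\tfrac12\text{ and }\tfrac{\sigma^2}2,\qquad\operatorname{dist}(i,j)=\sigma|x_i-x_j|.\tag{1}$$

Let $\mu$ be symmetric, with density at least $c_\mu>0$ on $[-1,1]$ and second moment $\sigma^2$. For $k\ge2$, its *Gauss quadrature* $\mu_k$ is a symmetric distribution with $k$ atoms in $(-1,1)$ that has the same moments as $\mu$ up to order $2k-1$ [16]. For the arcsine density $1/(\pi\sqrt{1-x^2})$, the model defined by $\mu_k$ is $\mathcal C_k$.

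**FACT 7.** *The model defined by $\mu_k$ is $\frac{\sigma^2}{2}$-conditioned and $\gamma$-spread with $\gamma=\min\{1,8c_\mu\}\,\sigma^2/4$.*

*Proof.* The first claim follows from (1). Among monic polynomials of degree $d$, the monic Legendre polynomial minimizes $\int_{-1}^1p^2$. The minimum is $\frac{2}{2d+1}4^d\binom{2d}{d}^{-2}\ge2\cdot4^{-d}$. Since the quadrature is exact in degree $2k-2$,

$$\alpha_i\prod_{j\ne i}(x_i-x_j)^2=\int\prod_{j\ne i}(x-x_j)^2\,d\mu(x)\ge8c_\mu4^{-k}.$$

Now apply (1). ∎

**FACT 8** (Alon and Naor [4]). *There are an absolute constant $\kappa>0$ and a deterministic polynomial time algorithm that, given a matrix $M$, finds sign vectors $x,y$ with $x^tMy\ge\kappa\|M\|_\square$.*

## 3. The algorithms.

**3.1. Background: Raising the rank.** Split $V$ into a reference half $R$ and its complement. Suppose that we attach a *mark* $y_v\in\{\pm1\}^q$ to each $v\in R$, looking only at $G[R]$. For a vertex $u\notin R$ of class $i$, the neighbors in $R$ resemble independent samples from the distribution

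$$Q_i(v)=\frac{\phi_{i\psi(v)}w_v}{\sum_{v'\in R}\phi_{i\psi(v')}w_{v'}}\qquad(v\in R).$$

The unknown weight $w_u$ has cancelled. Let $z_i=\sum_vQ_i(v)y_v\in[-1,1]^q$ be the mean mark.

The points $z_i$ span a space of dimension at most the rank of $\Phi$. But if they are distinct, their vectors of monomials of degree at most $k-1$ are linearly independent. Hence the matrix of moments indexed by pairs of such monomials has rank $k$. An unbiased estimate of a monomial of degree $2k-2$ uses that many distinct neighbors of one vertex. This is where the threshold $\Delta/2$ comes from.

The marks may be very noisy, and we need not know how noisy. Noise moves the points $z_i$, but the rank is unchanged as long as they stay apart.

**3.2. Description of the algorithms.** Both algorithms try each of $R=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement, and each integer $2\le h\le\ln\ln n$. They output the largest count obtained. For the rest of section 3, $d_u$ is the number of neighbors of $u$ *in $R$*, and $\mu_u=\sum_{v\in R}p_{uv}$.

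**ALGORITHM 9** (marks). *Input:* the adjacency matrix $A$ of $G[R]$, and $h$.

1. Let $q=h^3$, $\mathrm{vol}=\sum_{v\in R}d_v$, and $B_0=0$. If $\mathrm{vol}=0$, return arbitrary marks.
2. For $j=1,\dots,q$, apply Fact 8 to $A-B_{j-1}$ to obtain sign vectors $x^j,y^j$. Set
$$(B_j)_{uv}=(B_{j-1})_{uv}+\frac{d_ud_v\,x^j_uy^j_v}{h\cdot\mathrm{vol}}.$$
3. Return the marks $y_v=(y_v^1,\dots,y_v^q)$.

A *test family of length $\ell$ and bound $b$* is a finite family $(g_a)_{a\in I}$ of complex functions of $\ell$ marks, with $|g_a|\le b$.

**ALGORITHM 10** (rank test). *Input:* the graph, the marks, and a test family.

1. Let $U=\{u\notin R:d_u\ge2\ell\}$ and $N=|U|$.
2. For each $u\in U$, choose a uniformly random sequence of $2\ell$ distinct neighbors in $R$. Let $Y_u$ list the marks of the first $\ell$, and $Y_u'$ those of the last $\ell$.
3. Form the $I\times I$ matrix $H_{aa'}=\sum_{u\in U}g_a(Y_u)\overline{g_{a'}(Y'_u)}$.
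4. Return the number of singular values of $H$ that exceed $\tau=2|I|b^2\sqrt N\ln n$.

Algorithm $\mathcal A$ runs the rank test with the following families, whose arguments we denote by $\xi_1,\dots,\xi_\ell\in\{\pm1\}^q$.

*Monomials.* For each $6\le\ell\le\ln n$, let $I$ consist of all sequences $1\le a_1\le\dots\le a_j\le q$ with $0\le j\le\ell$. Put $g_a=\prod_{s=1}^j\xi_s(a_s)$. Here $b=1$ and $|I|\le(\ell+1)^q=n^{o(1)}$.

*Waves.* For each integer $K\ge\ln n$ with $(2K+1)^q\le n^{0.01}$, let $I=\{-K,\dots,K\}^q$, $m=\lceil100q^2K^2/\ln n\rceil$, and $\ell=2m$. Put

$$g_a=\sum_{j=0}^{\ell}e^{-m}\frac{m^j}{j!}\prod_{s=1}^j\Big(1+\frac{\mathrm i\,a^t\xi_s}{m}\Big).$$

As $|g_a|\le(1+q^2K^2/m^2)^m\le n^{0.01}$, we take $b=n^{0.01}$.

Algorithm $\mathcal B$ uses the following count instead.

**ALGORITHM 11** (box test). *Input:* the graph and the marks.

1. For each $u\notin R$ with $d_u\ge\ln^2n$, form the $\ell_\infty$-box of radius $\ln n/\sqrt{d_u}$ around the average mark of its neighbors in $R$.
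2. Scan the boxes by increasing radius. Keep a box if it is disjoint from all boxes kept so far.
3. Return the number of boxes kept.

All steps take polynomial time, with singular values computed to polynomially many digits.

**3.3. Proof of Theorem 2.** We need two lemmas, whose proofs are in sections 3.5 and 3.6. The first says that the marks preserve all distances up to a constant factor, however small the distances are.

**LEMMA 12.** *For all $\varepsilon,\rho>0$ there are $h$, $D$, and $c_0>0$ such that, under W1–W3, the following holds w.h.p. in every $\rho$-conditioned model, for either choice of $R$.*

1. *$\sum_{v\in R}\phi_{i\psi(v)}w_v\ge c_0W$ for all $i$. Hence $c_0w_u\le\mu_u\le w_u$ for all $u$.*
2. *The marks computed with parameter $h$ satisfy $\|z_i-z_j\|_\infty\ge c_0\operatorname{dist}(i,j)$ for all $i,j$.*

Given a test family, let $\zeta_i\in\mathbf C^I$ be the expectation of $(g_a)_{a\in I}$ on the marks of $\ell$ independent samples from $Q_i$. Let $N_i$ be the number of vertices of class $i$ in $U$, and set $\bar H=\sum_{i:N_i>0}N_i\zeta_i\zeta_i^*$.

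**LEMMA 13.** *Under the assumptions of Theorem 2(1), w.h.p. every rank test run by $\mathcal A$ satisfies $\|H-\bar H\|\le\tau$.*

*Proof of Theorem 2.* The matrix $\bar H$ has rank at most $k$. So Lemma 13 gives $\sigma_{k+1}(H)\le\tau$ in every test, which proves part 1.

Let $Z$ be the matrix with columns $\zeta_1,\dots,\zeta_{k'}$, where $k'\le k$. Since $\bar H-(\min_iN_i)ZZ^*$ is positive semidefinite, Lemma 13 also shows that

$$\text{a test returns at least }k'\text{ if }\quad\sigma_{k'}(Z)^2\min_iN_i>2\tau.\tag{2}$$

For part 2, take $h$ from Lemma 12 and the monomials of length $\ell=\lfloor(\frac12-\eta)\Delta\rfloor$. Let $k'=\min\{k,\ell\}$ and $m=2\ell$. Choose the half $R$ for which $\sum_{u\notin R}w_u^m/m!\ge s_m/2$. Implicit constants below may depend on $\varepsilon,\rho,\gamma,\eta$.

The model is $\gamma$-spread, $k\le\Delta$, and all distances are at most $1/\rho$. Therefore

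$$\alpha_i\ge e^{-O(\Delta)}\qquad\text{and}\qquad\prod_{j\le k',\,j\ne i}\operatorname{dist}(i,j)\ge e^{-O(\Delta)}.\tag{3}$$

*The singular value.* The vector $\zeta_i$ lists the values at $z_i$ of all monomials of degree at most $\ell$. For $i\ne j$, choose a coordinate $t=t(i,j)$ in which $z_i$ and $z_j$ differ most. For $i\le k'$ put

$$L_i(z)=\prod_{j\le k',\,j\ne i}\frac{z(t)-z_j(t)}{z_i(t)-z_j(t)}.$$

This polynomial has degree less than $\ell$. It equals one at $z_i$ and vanishes at the other $z_j$ with $j\le k'$. By Lemma 12 and (3), its coefficients have $\ell_1$-norm at most $e^{O(\Delta)}$. The coefficient vectors form a left inverse of $Z$, so $\sigma_{k'}(Z)\ge e^{-O(\Delta)}$.

*The number of stars.* Condition on classes in $R$ that satisfy Lemma 12(1). The vertices outside $R$, with their classes and their edges to $R$, are then independent. Whatever the class of $u\notin R$,

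$$\Pr[d_u=m]\ge\frac{(\mu_u-m\max_vp_{uv})^m}{m!}\,e^{-2\mu_u}\ge e^{-O(\Delta)}\frac{w_u^m}{m!},$$

because $m\max_vp_{uv}=o(w_u)$ and $w_u=o(\Delta)$. By (3), $\mathbf E N_i\ge e^{-O(\Delta)}s_m$, which exceeds $2^\Delta$ by Fact 5. Chebyshev's inequality and a union bound give $N_i\ge e^{-O(\Delta)}s_m$ for all $i$ w.h.p. Also $\mathbf EN\le s_m$, so $N\le s_m\ln n$ w.h.p.

The left side of (2) is therefore at least $e^{-O(\Delta)}s_m$. Since $q$ is constant, $\tau\le(\ln n)^{O(1)}\sqrt{s_m}\le 2^\Delta\sqrt{s_m}$. By Fact 5, $s_m$ exceeds $C^\Delta$ for every constant $C$, so (2) applies. ∎

The proof exhibits vertices of degree at least $(1-2\eta)\Delta-2$. The expected number of vertices of degree at least $j$ is at most $s_j$. Hence the maximum degree is $(1+o(1))\Delta$ w.h.p., as stated in section 1.1.

**3.4. Proof of Theorem 4, parts 2 and 3.**

*Part 2.* Condition on $\psi$ and $G[R]$. For $u\notin R$, each coordinate of

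$$\sum_{v\in R:\ \{u,v\}\in E}(y_v-z_{\psi(u)})$$

is a sum of independent terms bounded by 2. It has mean zero and variance at most $4\mu_u$. By Bernstein's inequality, w.h.p. all these coordinates are $O(\sqrt{\mu_u\ln n}+\ln n)$, and $\mu_u\le2d_u+O(\ln n)$ for all $u$. Thus the box of every $u$ contains $z_{\psi(u)}$, for all choices of $R$ and $h$. The boxes kept are disjoint, so there are at most $k$ of them.

Now take $h$ from Lemma 12 and $t=\theta^{-2}\ln^3n$. Choose $R$ so that at least $\nu(t)/2$ vertices of weight at least $t$ lie outside it. The probability that some class contains none of them is at most $k\exp(-\frac12\ln^2n)=o(1)$, because $k\le1/\delta\le n$.

W.h.p. all these vertices have $d_u\ge c_0t/2$. So every class has a box of radius less than $c_0\theta/4$. Boxes this small are scanned first, and by Lemma 12(2) two of them from different classes are disjoint. Hence the first box of every class is kept.

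*Part 3.* By Theorem 2(1), it suffices to find one test that returns at least $k$. Take $h$ from Lemma 12, and assume without loss of generality that $c_0\le1$. Let $M=\lceil16/(c_0\theta)\rceil$, and consider the waves with $K=(q+1)M$. This test is run, because $K\ge\ln n$ and $|I|=n^{o(1)}$. Its length is $\ell=O(1/(\theta^2\ln n))$.

Let $t=C/(\theta^2\ln n)\ge C\ln n$, and choose $R$ as in part 2. For large $C$, w.h.p. every $u\notin R$ of weight at least $t$ has $d_u\ge2\ell$. Hence w.h.p. $\min_iN_i\ge\delta n^{2/3}/4=n^{2/3-o(1)}$, whereas $\tau\le n^{0.54}$. By (2), it remains to prove $\sigma_k(Z)\ge\frac12$.

We have

$$\zeta_i(a)=\sum_{j\le2m}e^{-m}\frac{(m+\mathrm i\,a^tz_i)^j}{j!}.$$

The full series sums to $\exp(\mathrm i\,a^tz_i)$. Since $m\ge100qK\ge100\ln n$, the omitted terms contribute at most $e^{-m}(1.01e/2)^{2m}\le n^{-30}$. So it suffices to show that

$$\sum_{a\in I}\Big|\sum_ic_ie^{\mathrm i a^tz_i}\Big|^2\ge\tfrac12\sum_i|c_i|^2\qquad\text{for all }c\in\mathbf C^k.\tag{4}$$

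Consider the kernel

$$\Gamma(z)=\prod_{s=1}^q\Big(\frac1{2M+1}\sum_{|j|\le M}e^{\mathrm ijz(s)}\Big)^{q+1}=\sum_{a\in I}\Gamma_ae^{\mathrm ia^tz}.$$

The coefficients $\Gamma_a$ form a probability distribution. For $0<\|z\|_\infty\le2$ we have $|\Gamma(z)|\le(2/(M\|z\|_\infty))^{q+1}$.

The points $z_i$ have pairwise $\ell_\infty$-distance at least $c_0\theta$. By comparing volumes, at most $2^{(j+3)q}$ of them lie within distance $2^{j+1}c_0\theta$ of a given one. Hence, for every $i$,

$$\sum_{i'\ne i}|\Gamma(z_i-z_{i'})|\le\sum_{j\ge0}2^{(j+3)q}\,2^{-(j+3)(q+1)}=\tfrac14.$$

The left side of (4) is at least $\sum_{i,i'}c_i\bar c_{i'}\Gamma(z_i-z_{i'})$, and (4) follows by diagonal dominance. ∎

**3.5. Proof of Lemma 12.** Implicit constants depend only on $\varepsilon$ and $\rho$. We first choose $h$ large, and then $D$ large in terms of $h$.

Let $W_R=\sum_{v\in R}w_v$, so that $W_R\ge\varepsilon W/3$ by W2. Let $\hat\alpha_i$ be the fraction of $W_R$ carried by class $i$, and let $\hat r_i=\sum_j\phi_{ij}\hat\alpha_j$. By W1, $\sum_{v\in R}w_v^2/W_R^2=o(1)$. By Fact 6, $\mathcal F$ has an orthonormal basis of $O(1)$ bounded functions. Apply Chebyshev's inequality to these functions and their pairwise products. It shows that w.h.p.

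$$\langle f,g\rangle_{\hat\alpha}=\langle f,g\rangle_\alpha+o(\|f\|_\alpha\|g\|_\alpha)\quad\text{uniformly for }f\in\mathcal F,\ g\in\mathcal F\cup\{\vec1\}.\tag{5}$$

In particular, $\hat r_i=r_i+o(1)$ uniformly in $i$, which proves part 1. We now fix classes in $R$ that satisfy (5).

*The cut decomposition.* Let $P=(p_{uv})_{u,v\in R}$. Bernstein's inequality and a union bound over at most $4^n$ pairs of sign vectors give $\|A-P\|_\square=O(W/\sqrt{\bar w})$ w.h.p. Consequently,

$$\sum_{v\in R}|d_v-\mu_v|=O(W/\sqrt{\bar w})\qquad\text{and}\qquad\mathrm{vol}=\Theta(W).\tag{6}$$

Put $\beta_{uv}=\mathrm{vol}\cdot p_{uv}/(\mu_u\mu_v)$, which is $O(1)$ by part 1. Let $B_{uv}=\beta_{uv}d_ud_v/\mathrm{vol}$. By (6), $\sum_{u,v}|B_{uv}-p_{uv}|=O(W/\sqrt{\bar w})$. Hence $\|A-B\|_\square\le\mathrm{vol}/h$ for large $D$. Define

$$\Psi_j=\sum_{u,v\in R}\frac{d_ud_v}{\mathrm{vol}^2}\Big(\beta_{uv}-\frac1h\sum_{s\le j}x_u^sy_v^s\Big)^2.$$

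Then $\Psi_0=O(1)$, so $\Psi_0<h$, and

$$\Psi_j=\Psi_{j-1}-\frac{2}{h\cdot\mathrm{vol}}\,(x^j)^t(B-B_{j-1})y^j+\frac1{h^2}.$$

If $\|A-B_{j-1}\|_\square>2\,\mathrm{vol}/(\kappa h)$, then $(x^j)^t(B-B_{j-1})y^j\ge\mathrm{vol}/h$, and $\Psi_j\le\Psi_{j-1}-h^{-2}$. This cannot happen in all $h^3$ steps. So some $J<h^3$ satisfies

$$\|P-B_J\|_\square=O(W/h).\tag{7}$$

*Every direction of $\mathcal F$ is seen by some mark.* Let $f\in\mathcal F$ with $\|f\|_\alpha=1$, and write $f=Tf'$ as in Fact 6. Define vectors on $R$ by

$$g_v=f(\psi(v))/\hat r_{\psi(v)},\qquad g'_v=f'(\psi(v)).$$

Their entries are $O(1)$. The rows of $\Phi$ lie in $\mathcal F$, so (5) gives $\sum_i\hat\alpha_if'(i)\phi_{ij}=f(j)+o(1)$ uniformly in $j$. Using $\hat r_j\le1$ and (5) again, we get

$$(g')^tPg=\frac{W_R^2}{W}\Big(\sum_j\hat\alpha_j\frac{f(j)^2}{\hat r_j}+o(1)\Big)=\Omega(W).$$

By (7), also $(g')^tB_Jg=\Omega(W)$ for large $h$. On the other hand, the definition of $B_J$ gives

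$$|(g')^tB_Jg|\le O(h^2)\max_j\Big|\sum_vd_vg_vy_v^j\Big|.$$

So the maximum is $\Omega(W/h^2)$. For large $D$, (6) allows us to replace $d_v$ by $\mu_v=w_v\hat r_{\psi(v)}W_R/W$. By homogeneity,

$$\Big\|\frac1{W_R}\sum_{v\in R}w_vf(\psi(v))\,y_v\Big\|_\infty\ge\Omega(h^{-2})\,\|f\|_\alpha\qquad\text{for all }f\in\mathcal F.\tag{8}$$

*Distances.* Let $f_i=\phi_{i\cdot}/r_i$ and $\hat f_i=\phi_{i\cdot}/\hat r_i=t_if_i$, where $t_i=\langle\hat f_i,\vec1\rangle_\alpha=1+o(1)$. For $f=\hat f_i-\hat f_j$, the left side of (8) is exactly $\|z_i-z_j\|_\infty$. Moreover,

$$t_i(f_i-f_j)=f+(t_j-t_i)f_j,\qquad |t_i-t_j|\le\|f\|_\alpha,\qquad\|f_j\|_\alpha\le1/\rho.$$

Thus $\operatorname{dist}(i,j)=O(\|f\|_\alpha)$, and (8) proves part 2. ∎

**3.6. Proof of Lemma 13.** We have $p_{uv}\le n^{-0.98}$ and $\mu_u\le n^{0.01}$. Hence w.h.p. all $d_u\le n^{0.02}$. A vertex with $\mu_u<n^{-0.2}$ has $d_u\ge12$ with probability at most $n^{-2.4}$. Since every test has $\ell\ge6$, w.h.p. no such vertex is ever tested.

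Condition on $G[R]$ and on degrees $(d_u)_{u\notin R}$ with these properties. The marks and the sets $U$ are now fixed, and the neighborhoods in $R$ of the vertices $u\notin R$ are independent.

List the neighbors of $u\in U$ in random order. A sequence $v_1,\dots,v_{d_u}$ of distinct vertices appears with probability proportional to $\prod_sp_{uv_s}/(1-p_{uv_s})$. The product of the denominators is $1-O(n^{-0.96})$. Furthermore, $d_u$ independent samples from $Q_{\psi(u)}=(p_{uv}/\mu_u)_{v\in R}$ contain a repetition with probability at most $d_u^2n^{-0.78}\le n^{-0.74}$. So the list is within total variation distance $n^{-1/2}$ of such a sample.

It follows that every entry of $\mathbf EH-\bar H$ has modulus at most $2b^2Nn^{-1/2}\le2b^2\sqrt N$. By Hoeffding's inequality, an entry of $H-\mathbf EH$ exceeds $b^2\sqrt N\ln n$ in modulus with probability at most $4\exp(-\frac14\ln^2n)$. There are polynomially many entries and tests. Hence w.h.p. every test satisfies

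$$\|H-\bar H\|\le|I|\,b^2\sqrt N\,(\ln n+2)\le\tau.\qquad∎$$

## 4. The lower bounds.

**4.1. Outline of the proof.** Let the vertices draw independent types, and join $u$ and $v$ with probability $\phi(x_u,x_v)a_{uv}$, where $a_{uv}=w_uw_v/W\le1$. We compare two type distributions $\mu$ and $\mu'$ for the same kernel $\phi$.

The neighborhoods of different vertices are dependent, so the graph is not a sample from a mixture. We therefore change the type distribution one vertex at a time, as in Lindeberg's replacement method. Fix the types of all vertices other than $u$. If $u$ has type $x$, the edges at $u$ have the law

$$F_u(x)=\bigotimes_{v\in V}\big(1-p_v(x),\ p_v(x)\big),$$

where $p_v(x)=a_{uv}\phi(x,x_v)$ for $v\ne u$ and $p_u(x)=a_{uu}\phi(x,x)$. The remaining edges are independent of these and do not depend on $x$. By the triangle inequality, the total variation distance between the two random graphs is at most

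$$\sum_{u\in V}\ \sup_{(x_v)_{v\ne u}}\ \frac12\Big\|\int F_u(x)\,d(\mu-\mu')(x)\Big\|_1.\tag{9}$$

For Theorem 1 we expand $F_u$ and cancel the terms of low degree. For Theorem 4 we make $\mu-\mu'$ a finite difference and bound a high derivative of $F_u$.

**4.2. Proof of Theorem 1 and Corollary 3.**

**LEMMA 14.** *Suppose that $\phi(x,x')=\sum_{s=1}^r\pm e_s(x)e_s(x')$ takes values in $[0,1]$, with bounded functions $e_s$. Suppose that $\mu$ and $\mu'$ give the same integral to every monomial of degree at most $m$ in $e_1,\dots,e_r$. Then the two random graphs have total variation distance at most $3\sum_{j\ge m-1}2^js_j$.*

*Proof.* Write $(1-p,p)=(1,0)+p\cdot(-1,1)$ and expand the product:

$$F_u(x)=\sum_{S\subseteq V}\Big(\prod_{v\in S}p_v(x)\Big)\chi_S.$$

The vector $\chi_S$ does not depend on $x$ and has $\ell_1$-norm $2^{|S|}$. If $|S\setminus\{u\}|=j$, its coefficient is a polynomial of degree at most $j+2$ in $e_1(x),\dots,e_r(x)$. So the terms with $j\le m-2$ cancel in (9).

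Since $\sum_vp_v(x)\le w_u$, the other terms have total norm at most $3\sum_{j\ge m-1}(2w_u)^j/j!$ for every $x$. The factor 3 accounts for the loop. Summing over $u$ completes the proof. ∎

*Proof of Theorem 1.* The properties of $\mathcal C_k$ follow from (1) and Fact 7, with $\sigma^2=\frac12$ and $c_\mu=1/\pi$. The type distributions of $\mathcal C_k$ and $\mathcal C_{k'}$ share their moments up to order $m=2\min\{k,k'\}-1$. For large $n$ we have $m-1\ge(1+\eta)\Delta$. Lemma 14 and Fact 5 give part 1.

For part 2, write $\phi_{ij}=\sum_{s\le r}\pm e_s(i)e_s(j)$ and let $m=\lceil3\Delta/2\rceil$. There are at most $(m+1)^r\le(2\Delta)^r$ monomials of degree at most $m$, including the constant. By Carathéodory's theorem, some distribution supported on at most that many classes gives them the same integrals as $\alpha$. Apply Lemma 14 and Fact 5 again. ∎

*Proof of Corollary 3.* Let $k=\lceil(\frac12+\eta)\Delta\rceil$, so $k\le\Delta$ for large $n$. By Lemma 14 and Fact 5, $G_n(\mu,w)$ has distance $o(1)$ from the planted partition graph defined by $\mu_k$.

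By Fact 7, Theorem 2(2) applies to that graph with $\eta/2$ in place of $\eta$. Thus $\mathcal A$ outputs more than $(\frac12-\eta)\Delta$ w.h.p. on it, and hence also on $G_n(\mu,w)$. By Theorem 2(1), this event has probability $o(1)$ when there are at most $(\frac12-\eta)\Delta$ classes. ∎

**4.3. Proof of Theorem 4, part 1.** We use the kernel $\phi(x,x')=(1+xx')/2$. Let $L=2\lceil\ln n\rceil\le3\ln n$. For $0\le j\le L$ put

$$t_j=(2j-L)\theta,\qquad b_j=\binom Lj\Big/\binom L{L/2}.$$

Then $|t_j|\le1/16$. Define two distributions by

$$\mu(\{t_j\})=\delta L,\qquad\mu'(\{t_j\})=\delta L\big(1-(-1)^{j-L/2}b_j\big),$$

with the remaining mass split equally between $-1$ and $1$.

Both distributions put total mass $\delta L(L+1)\le\frac12$ on the points $t_j$. They are symmetric, and their second moments are at least $\frac12$. The atom at $0$ is absent from $\mu'$, so the models have $L+3$ and $L+2$ classes. For $j\ne L/2$ we have $1-b_j\ge2/(L+2)\ge1/L$, so every atom that is present has mass at least $\delta$. By (1), both models are $\frac14$-conditioned and $(\delta,\theta)$-separated.

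Every vertex contributes at most $\frac12\|\mu-\mu'\|_1\le\delta L(L+1)$ to (9). By assumption, the vertices of weight at least $1/(50\theta^2\ln n)$ therefore contribute $o(1)$ in total.

Let $u$ be any other vertex. The function $F_u$ is a vector-valued polynomial, and its $L$th finite difference with step $2\theta$ is $(2\theta)^L$ times an average of its $L$th derivative. Hence

$$\Big\|\int F_u\,d(\mu-\mu')\Big\|_1\le\Big\|\sum_j(-1)^j\binom LjF_u(t_j)\Big\|_1\le(2\theta)^L\max_{|x|\le1/16}\|F_u^{(L)}(x)\|_1.\tag{10}$$

We bound the derivative by Cauchy's estimate, on the circle of radius $\lambda=2\theta L\le\frac18$ around $x$. On this circle $|z|\le\frac14$ and $|\operatorname{Im}z|\le\lambda$. So for every $v$, including $v=u$,

$$\tfrac38a_{uv}\le\operatorname{Re}p_v(z)\le\tfrac58a_{uv},\qquad|\operatorname{Im}p_v(z)|\le\tfrac12a_{uv}\lambda.$$

A complex number $\omega$ with positive real part satisfies $|\omega|\le\operatorname{Re}\omega+(\operatorname{Im}\omega)^2/(2\operatorname{Re}\omega)$. Applying this to $p_v(z)$ and $1-p_v(z)$ gives

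$$\|F_u(z)\|_1=\prod_v\big(|p_v(z)|+|1-p_v(z)|\big)\le\prod_v(1+a_{uv}\lambda^2)\le e^{w_u\lambda^2}\le e^{L/4}.$$

The right side of (10) is thus at most

$$(2\theta)^L\,L!\,\lambda^{-L}e^{L/4}=\frac{L!}{L^L}\,e^{L/4}\le e\sqrt L\,e^{-3L/4}\le n^{-1.4}$$

for large $n$. These vertices contribute at most $n^{-0.4}$ to (9) in total, which completes the proof. ∎
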